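\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Continuous transition of the optimal coordination time\\ in the minority game with noisy guesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast $N$ agents can reach full efficiency in the minority game when they see which side won but can only guess the excess crowd. The guesses are private and carry independent Gaussian errors of size $\sigma$. The agents know $N$ and the law of the errors, and they follow one common stochastic strategy, which may use unlimited memory and need not be an equilibrium. We find the optimal time over all such strategies, asymptotically and uniformly in $\sigma$. For $\sigma=N^\alpha$ it is, to leading order, $\log_2\log_2N$ at $\alpha=0$, twice that for $0<\alpha\le1/2$, and $(\alpha-1/2)\log_2N$ for $1/2<\alpha\le1$. There is therefore a continuous transition at $\sigma=\sqrt N$ which no strategy can remove. A guess whose error is as large as the whole fluctuation of random play costs only a factor of two against exact knowledge. The optimal strategy overreacts on purpose, so as to magnify the imbalance before correcting it. If the winning side is hidden, the same transition appears in the smallest fluctuation attainable in $N^{o(1)}$ days.
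\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

In the minority game (MG)~\cite{CZ,Book}, which grew out of the El Farol problem~\cite{Arthur}, each of $N=2M+1$ agents picks one of two sides every day, and those on the less crowded side are paid. The agents cannot talk to each other. If the majority on day $t$ has $M+1+\Delta(t)$ members, then $\Delta(t)$ of the $M$ possible rewards are wasted. Random choice gives $\Delta(t)$ of order $\sqrt N$, and one would like to bring it to zero as quickly as possible.

Stochastic strategies can remove most of this waste. Reents, Metzler and Kinzel~\cite{RMK} let the losers switch with a small fixed probability, which gives a fluctuation of order one after a time of order $\sqrt N$. Dhar, Sasidevan and Chakrabarti~\cite{DSC} made the probability proportional to $\Delta(t)$. The excess is then replaced each day by roughly its square root, and the time falls to order $\log\log N$. This requires the excess to be announced, as do the later strategies of Refs.~\cite{SD,RD}.

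Biswas, Ghosh, Chatterjee, Naskar and Chakrabarti~\cite{BGCNC} asked whether such knowledge is needed. They let the agents guess the excess up to a random factor, and found a continuous transition to an inefficient, oscillating phase when the mean factor exceeds two. They also proposed an annealing schedule which uses no guess and takes a time of order $\log N$. The value of partial information is still being explored numerically in versions with many choices~\cite{PMG}. These results concern particular rules. The threshold at two disappears if the agents know their mean bias and divide by it. Moreover, an error proportional to the excess vanishes just when the excess is hardest to see. It has remained open how good a guess must be when the agents use it in the best possible way.

The closest rigorous work we know of is on task allocation by insects. Cornejo {\it et al.}~\cite{Cornejo} balance loads to within one agent using exact binary feedback. Dornhaus {\it et al.}~\cite{Dornhaus} treat noisy private feedback and self-stabilizing agents with little memory. Their residual imbalance is proportional to the width of the noise, and they reduce it by a factor $\varepsilon$ using phases of length $O(1/\varepsilon)$.

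Here we add to the guesses of Ref.~\cite{BGCNC} an independent Gaussian error of size $\sigma$, and optimize over all strategies common to the agents. The agents share a calendar and know $N$ and the law of the errors. We do not impose stability against cheaters. Let $T^*$ be the first day by which some strategy produces $\Delta=0$ with probability at least $1/2$. Writing $\log$ for $\log_2$ throughout, we prove that for $\sigma=N^\alpha$ and $N\to\infty$,
\begin{equation}
T^*\sim
\begin{cases}
\log\log N, & \alpha=0,\\
2\log\log N, & 0<\alpha\le 1/2,\\
(\alpha-\tfrac12)\log N, & 1/2<\alpha\le 1,\\
\tfrac12\log N, & \alpha>1 .
\end{cases}
\label{phases}
\end{equation}
At $\sigma=\sqrt N$ a single guess says almost nothing about an imbalance much smaller than that of coin tossing. Nevertheless the crowd can become exactly balanced in about $2\log\log N$ days. It does so by visiting the unstable phase of Ref.~\cite{BGCNC} on alternate days and using it as an amplifier. The use of an action as a signal is familiar from decentralized control~\cite{Wits}, the pooling of many noisy receptions from broadcast networks~\cite{Gallager}, and the alternation of temporary and permanent moves from Ref.~\cite{Dornhaus}.

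In Sec.~\ref{sec:2} we define the model, state the results and construct the strategy. In Sec.~\ref{sec:3} we show that no strategy is asymptotically faster. Section~\ref{sec:4} contains a summary, and one lemma is proved in the Appendix.

\section{Strategy of the agents}\label{sec:2}

\subsection{Noisy guessing of the excess crowd}

On day $t\ge1$ agent $i$ chooses $a_i(t)=\pm1$. The imbalance is $X_t=\sum_ia_i(t)$, so that $\Delta(t)=(|X_t|-1)/2$. At the end of the day the sign of $X_t$ is announced, and agent $i$ privately forms the guess
\begin{equation}
Y_i(t)=g_i(t)X_t+\sigma\xi_i(t).
\label{guess}
\end{equation}
The $\xi_i(t)$ are standard normal. The factors $g_i(t)$ have a common law on $[0,\gamma]$ with mean one, where $\gamma\ge1$ is fixed. They play the role of the annealed disorder of Ref.~\cite{BGCNC}, with the mean bias divided out. All these variables are independent.

A \emph{strategy} is a measurable rule, the same for all agents, which gives an agent's choice in terms of the date, the past signs, her own past guesses, a private random seed and a shared random seed. The private seeds are independent and identically distributed. The rule may depend on $N$, $\sigma$ and the law of $g$. Define
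\begin{equation}
s=\min\Big\{\sqrt N,\ \max\Big\{1,\frac{\sigma}{\sqrt N}\Big\}\Big\},\qquad
F=\log s+\log\log N+\log\log\big(2+\min\{\sigma,N\}\big).
\label{F}
\end{equation}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ and $\gamma\ge1$ there is a constant $C$ such that, for all sufficiently large odd $N$ and all $\sigma\ge0$, the following hold.

(a) There is a strategy for which, with probability at least $1-\varepsilon$, we have $\Delta(t)=0$ for all $t\ge F+C$, and $\sum_{t\ge1}\Delta(t)\le C\sqrt N$.

(b) For every strategy, with probability at least $1-\varepsilon$, we have $\Delta(t)>0$ for all $t\le F-C\log F$.
\end{theorem}

Thus $T^*=F+O(\log F)$ uniformly in $\sigma$, which gives Eq.~(\ref{phases}). The total waste in (a) is also of optimal order. Indeed, given the shared seed, the first day's attendance is binomial under any strategy, so that day alone wastes at least order $\sqrt N$.

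The next result shows that without the public sign the transition appears in the social efficiency itself.

\begin{theorem}\label{thm:hidden}
Suppose that the signs are not announced. With $\varepsilon,\gamma,N,\sigma$ as above and a suitable $C=C(\varepsilon,\gamma)$, there is a strategy for which, with probability at least $1-\varepsilon$, we have $|X_t|\le Cs$ for all $t\ge2\log\log N+3$. Conversely, for every strategy, every day $T$ and every $D\ge1$,
\begin{equation}
\Prob(|X_T|\le D)\le \frac{CD\sqrt T\,\log(2s)}{s}.
\end{equation}
\end{theorem}

For $\sigma=N^\alpha$, the least fluctuation attainable in $N^{o(1)}$ days without signs is therefore $N^{\phi+o(1)}$, where
\begin{equation}
\phi=\min\{\tfrac12,\ \max\{0,\alpha-\tfrac12\}\}.
\label{order}
\end{equation}
When the signs are announced, the same order parameter $\phi$ is the limit of $T^*/\log N$. Finally, fast coordination with noisy guesses requires repeated large swings.

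\begin{theorem}\label{thm:swings}
Fix $\gamma$ and $\alpha\in(0,1/2]$, and let $\sigma=N^\alpha$. For every strategy, with probability $1-o(1)$, any day $T\le(\log\log N)^2$ with $\Delta(T)=0$ is preceded by at least $(1-o(1))\log\log N$ days with $|X_t|\ge\sigma^{1/7}$.
\end{theorem}

In the rest of this section we prove the upper bounds.

\subsection{Response of the crowd to a guess}

Each agent remembers a \emph{home} side $b_i=\pm1$, and we write $x=\sum_ib_i$. On a day with \emph{gain} $G\in\mathbb R$, an agent whose latest guess is $Y_i$ chooses $-b_i$ with probability
\begin{equation}
p_i=\min\Big\{1,\frac{(Gb_iY_i)^+}{N}\Big\},
\label{rule}
\end{equation}
and chooses $b_i$ otherwise. Here $y^\pm=\max\{\pm y,0\}$. If $Y_i=x$ and $G>0$, only the majority moves, with probability close to $G\Delta/M$. So $G=1$ is essentially the rule of Ref.~\cite{DSC}, and $G>2$ corresponds to the active phase of Ref.~\cite{BGCNC}.

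\begin{lemma}\label{lem:response}
Condition on the homes and on all earlier choices. Let $X$ be yesterday's imbalance, and put $\mu=GX$ and $\tau=|G|\sigma$. For any $\delta>0$, with probability at least $1-\delta$, today's imbalance $X'$ satisfies
\begin{equation}
|X'-(x-\mu)|\le\frac{\gamma(|x|+|\mu|)(|\mu|+\tau)}{N}+2\sqrt{\frac{|\mu|+\tau}{\delta}} .
\label{response}
\end{equation}
\end{lemma}

\begin{pf}
The variables $GY_i$ are independent copies of $y=g\mu+\tau\xi$, and $\E|y|\le|\mu|+\tau$. Let $\chi(y)$ be $y$ clipped to $[-N,N]$. There are $(N\pm x)/2$ agents with home $\pm1$, so
\[
\E X'=x-\frac{N+x}{N}\,\E\chi(y)^++\frac{N-x}{N}\,\E\chi(y)^-
=x-\E\chi(y)-\frac xN\,\E|\chi(y)|.
\]
The function $m(w)=\E\chi(w+\tau\xi)$ vanishes at zero, and $0\le1-m'(w)\le(|w|+\tau)/N$ almost everywhere by Markov's inequality. Hence $|m(g\mu)-g\mu|\le g|\mu|(g|\mu|+\tau)/N$. Since $\E g=1$ and $\E g^2\le\gamma$, the first term in Eq.~(\ref{response}) bounds $|\E X'-(x-\mu)|$. The choices are independent, so the variance of $X'$ is at most $4\sum_i\E p_i\le4(|\mu|+\tau)$. Chebyshev's inequality finishes the proof.
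\end{pf}

\subsection{Overreaction followed by correction}\label{sec:amp}

With $G=1$, about $\sigma$ agents move by mistake, and they leave an imbalance of order $\sqrt\sigma$. To do better, the agents first use a large gain $G$ for one day, without changing their homes. The imbalance on that day is about $-(G-1)x$, which is much easier to guess than $x$. They then correct their homes, using the gain $-1/(G-1)$. Only about $\sigma/G$ agents now move by mistake. The probabilities~(\ref{rule}) saturate when $G$ is about $N/\sigma$, so one expects to reach an imbalance of order $\sigma/\sqrt N$. We now choose the gains and prove this.

Let $B$ be a large constant depending on $\varepsilon$ and $\gamma$. On day 1 the agents toss fair coins and take the results as their homes. Then $|x|\le B\sqrt N$ with probability at least $1-\varepsilon$. Put $r=\sqrt N/s$. Choose $r_0=r_0(B)\ge4$ such that $B4^{\lceil\log\log r\rceil}\le r^{1/3}$ for all $r\ge r_0$. If $r<r_0$ we already have $|x|\le Br_0s$, and the agents proceed to Sec.~\ref{sec:end}.

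Suppose that $r\ge r_0$, so that $\sigma\le s\sqrt N\le N$. Let $J=\lceil\log\log r\rceil$, and for $0\le j\le J$ define
\begin{equation}
D_j=B4^js\,r^{2^{j-J}},\qquad V_j=2^jsD_j,\qquad W_j=\sqrt{2^jV_j}.
\end{equation}
Then $D_J\ge B\sqrt N$, $D_0\le2Bs$ and $D_{j-1}\le D_j/4$. Also $sD_j^3\le srN^{3/2}=N^2$. It follows that, for $j\ge1$,
\begin{equation}
D_j\le V_j,\qquad s\le W_j,\qquad \frac{D_jV_j}{N}\le W_j,\qquad W_j=\frac{4D_{j-1}}{\sqrt B}.
\label{levels}
\end{equation}

The agents perform steps $j=J,J-1,\dots,1$. At the start of step $j$, yesterday's choices are the homes, and we assume that $|x|\le D_j$. We apply Lemma~\ref{lem:response} with $\delta=\varepsilon2^{-j}$, so that $\sqrt{V_j/\delta}=W_j/\sqrt\varepsilon$. Below, $C_1$ denotes constants that depend on $\varepsilon$ and $\gamma$ but not on $B$.

\emph{If $\sigma\le2V_j$}, the step is one day with gain 1. Here $\mu=x$ and $|\mu|+\tau\le3V_j$, so Eqs.~(\ref{response}) and (\ref{levels}) give $|X'|\le C_1W_j$.

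\emph{If $\sigma>2V_j$}, the step takes two days. The first has gain $G=\sigma/V_j>2$. Call its imbalance $Z$. On that day $|x|+|\mu|\le2GD_j$ and $|\mu|+\tau\le2G\sigma$. Put $\mu'=-Z/(G-1)$. Dividing Eq.~(\ref{response}) by $G-1\ge G/2$ gives
\begin{equation}
|\mu'-x|\le\frac{8\gamma D_j\sigma^2}{V_jN}+4\sqrt{\frac{2V_j}{\delta}}\le C_1W_j ,
\end{equation}
because $D_j\sigma^2/(V_jN)\le s$. For large $B$ this implies $|\mu'|\le2D_j$. The second day has the same homes and gain $-1/(G-1)$. Now $\mu=\mu'$ and $\tau\le2V_j$, so
\begin{equation}
|X'|\le|x-\mu'|+\frac{12\gamma D_jV_j}{N}+4\sqrt{\frac{V_j}{\delta}}\le C_1W_j .
\end{equation}

In both cases the last day's choices become the new homes. Taking $\sqrt B\ge4C_1$, we get $|x|\le D_{j-1}$, as the next step requires. The failure probabilities, including that of day 1, add up to at most $3\varepsilon$. At the end $|x|\le2Bs$.

We next count the days. There are $J\le\log\log N$ steps. Since $r^{2^{-J}}>\sqrt2$, step $j$ can take two days only if $\sigma>2^{2^{j-1}}$. The number of days used so far is therefore at most
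\begin{equation}
2+\log\log N+\log\log(2+\sigma).
\label{days}
\end{equation}
The waste is also small. The overreaction in step $j$ has $|Z|\le2GD_j\le2^{1-j}\sqrt N$. The imbalances on the last days of the steps sum to at most $2D_{J-1}\le sr^{5/6}\le\sqrt N$. The total so far is thus $O(\sqrt N)$.

No announced sign has been used. If the agents now stay at home for ever, we obtain the first part of Theorem~\ref{thm:hidden}, after replacing $\varepsilon$ by $\varepsilon/3$.

\subsection{Reduction to a single random trader}\label{sec:end}

We now have $|x|\le D=Br_0s$. The rest of the imbalance is removed by a splitting procedure of the kind used for channel access~\cite{Cap}; see also Ref.~\cite{Cornejo}.

Each agent independently becomes \emph{active} with probability $\min\{1,8D/(\varepsilon N)\}$. The others stay at home for ever. An active agent chooses her side each day by a fair coin. The first time she wins, she retires and keeps that side for ever.

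The larger home side has at most $M+D$ agents. Unless everybody is activated, the number activated on that side is binomial with mean at least $4D/\varepsilon$. By Chebyshev's inequality, with probability at least $1-\varepsilon$ each side has at most $M$ inactive agents. By Markov's inequality, with probability at least $1-\varepsilon$ the number $n$ of active agents is at most $8D/\varepsilon^2$. Condition on an outcome with both properties. If side $-1$ has $m$ inactive agents, then $k=M+1-m$ lies between 1 and $n$.

Read the coins of each active agent as the binary digits of a uniform number $U_i\in[0,1]$, with digit 0 meaning side $-1$. Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values. We claim that after $l$ days the agents still active are those in the dyadic interval of length $2^{-l}$ that contains $U_{(k)}$, while those below and above it have retired to sides $-1$ and $+1$ respectively. Indeed, on the next day side $-1$ holds $m$ agents plus those whose $U_i$ is below the midpoint of the interval. It is the majority exactly when $U_{(k)}$ is below the midpoint, and the claim follows by induction.

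In particular each side always has at most $M$ inactive or retired agents. If $A_l+1$ agents are active after $l$ days, the next day has $\Delta\le A_l$. The distance between order statistics $j$ ranks apart has the law of $U_{(j)}$, so
\begin{equation}
\E A_l\le2\sum_{j=1}^n\Prob\big(U_{(j)}<2^{-l}\big)=2n2^{-l}.
\end{equation}
The sequence $A_l$ is nonincreasing. With probability at least $1-2\varepsilon$, it therefore vanishes for all $l\ge\log(2n/\varepsilon)$ and has sum at most $4n/\varepsilon$. This stage takes at most $\log s+O(1)$ days and wastes $O(s)$ rewards. Adding Eq.~(\ref{days}) and replacing $\varepsilon$ by $\varepsilon/7$ proves Theorem~\ref{thm:main}(a).

The final state has $M$ fixed agents on each side and one agent tossing a coin. This is the state with a single random trader described in Ref.~\cite{BGCNC}. Here that trader is selected by the dynamics.

\section{Effect of the noise on arbitrary strategies}\label{sec:3}

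We first simplify the model. Let $\sigma'=\min\{\sigma,N\}/\gamma$. An agent who is given $X_t+\sigma'\xi$ can reproduce the guess~(\ref{guess}): she draws $g$, multiplies by it, and adds a normal error of variance $\sigma^2-g^2\sigma'^2\ge0$. Replacing $\sigma$ by $\sigma'$ reduces $s$ by at most a factor $\gamma$ and changes $F$ by $O(1)$. For the lower bounds we may therefore assume that
\begin{equation}
g\equiv1,\qquad 0\le\sigma\le N .
\end{equation}
We also condition on the shared seed. All constants in this section are independent of the strategy.

\subsection{Residual fluctuation above the critical noise}

The average of all $N$ guesses has error $\sigma/\sqrt N$. A fluctuation much smaller than this is nearly invisible even to the population as a whole, and only the signs can correct it.

\begin{proposition}\label{prop:floor}
Let $s=\sigma/\sqrt N\ge1$, let $0\le T_1<T$ be integers, and let $D\ge1$. Then
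\begin{equation}
\Prob\big(|X_T|\le D,\ \text{and } |X_t|>s^2\text{ for }1\le t\le T_1\big)\le 2^{T-T_1}\,\frac{CD\sqrt T\log(2s)}{s}.
\label{floor}
\end{equation}
For a strategy that does not use the signs, the factor $2^{T-T_1}$ may be omitted.
\end{proposition}

\begin{pf}
Put $q=\log(2s)$ and $n=\lfloor s^2/(8q^2T)\rfloor\le N/8$. We may assume that $n\ge32$ and $D\le\sqrt n$, since otherwise the bound exceeds one for large $C$. Tag $n$ agents. Let $S_t$ be the sum of their choices, and let $O_t=X_t-S_t$.

Let $E$ be the event in Eq.~(\ref{floor}). Given $X_1,\dots,X_T$, the choices on day $T$ are exchangeable. On $E$, the conditional mean of $S_T$ therefore has modulus at most $n/2$, and its variance is at most $n$. By Chebyshev's inequality, $\Prob(E)\le2\Prob(E\cap E')$, where
\[
E'=\{|X_T|\le D,\ |S_T|\le3n/4\}.
\]
On $E$, the numbers $X_t$ and $O_t$ have the same sign for $t\le T_1$, because $n\le s^2$. The play then agrees with that of one of at most $2^{T-T_1}$ modified games, in which the announcement is the sign of $O_t$ up to day $T_1$ (say $+1$ if $O_t=0$) and a fixed string afterwards. If the signs are not used, one game suffices. Fix such a game and call its law $P$. It remains to show that $P(E')\le CD/\sqrt n$.

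Define a second law $Q$ by centering all guesses about day $t$ at $O_t+m_t$ instead of $O_t+S_t$. The numbers $m_t$ are defined recursively. Treat $O_1,\dots,O_{t-1}$ as given, and feed a lone agent the announcements and guesses centered at $O_u+m_u$ for $u<t$. Then $m_t$ is $n$ times her mean choice on day $t$. It is a function of $O_1,\dots,O_{t-1}$.

Under $Q$ the untagged agents evolve on their own. Given their seeds and errors, the tagged agents are independent and identically distributed, and $S_t$ has mean $m_t$. By Stirling's formula, any binomial law with $n$ trials gives probability at most $C/\sqrt n$ to each value in $[n/8,7n/8]$. Hoeffding's lemma~\cite{Hoeffding} gives $\E_Qe^{\theta(S_t-m_t)}\le e^{n\theta^2/2}$, and we may average this over a centered normal $\theta$ of variance $1/(2n)$. These two facts yield
\begin{equation}
Q(E')\le\frac{CD}{\sqrt n},\qquad \E_Q\exp\frac{(S_t-m_t)^2}{4n}\le\sqrt2 .
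\label{Qfacts}
\end{equation}

On the seeds and the guesses about days before $T$, the likelihood ratio is
\[
R=\frac{dP}{dQ}=\exp\sum_{t<T}\Big(\eta_t\zeta_t-\frac{\eta_t^2}{2}\Big),\qquad
\eta_t=\frac{S_t-m_t}{s},\qquad
\zeta_t=\sum_{i=1}^N\frac{Y_i(t)-O_t-m_t}{\sigma\sqrt N}.
\]
Under $Q$, each $\zeta_t$ is standard normal given the seeds and all earlier guesses, and these determine $\eta_t$. So $\exp\sum_{t<T}(2q\eta_t\zeta_t-2q^2\eta_t^2)$ has mean one. The Cauchy--Schwarz and Jensen inequalities give
\[
(\E_QR^q)^2\le\E_Q\exp\Big(2q^2\sum_{t\le T}\eta_t^2\Big)\le\max_{t\le T}\E_Q\exp(2q^2T\eta_t^2)\le\sqrt2,
\]
where the last step uses $2q^2T/s^2\le1/(4n)$. By H\"older's inequality and Eq.~(\ref{Qfacts}),
\[
P(E')\le2\,Q(E')^{1-1/q}\le CD\,n^{-1/2}\,n^{1/(2q)}.
\]
Since $n^{1/(2q)}\le s^{1/q}\le2$, this is the required bound.
\end{pf}

Taking $T_1=0$ proves the second part of Theorem~\ref{thm:hidden}, which is trivial for $\sigma<\sqrt N$.

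\subsection{Slowing down below the critical noise}

We next show that the square-root recursion of Ref.~\cite{DSC} cannot be beaten, and that each step of it costs two days once the imbalance is well below $\sigma$. The reason is that a day on which little changes cannot be read from the guesses. It must be followed by a large swing before the next correction can be made.

\begin{proposition}\label{prop:square}
Let $N$ be large, let $L\ge\log\log N$ be an integer, and put $\Lambda=2^{L^4}$. For every strategy, outside an event of probability at most $1/\Lambda$, every day $T\le L$ satisfies
\begin{equation}
T\ge\log\log N+\log\log(2+\sigma)-2\log\log(\Lambda|X_T|)-C .
\label{square}
\end{equation}
Moreover, it is preceded by at least $\log\log(2+\sigma)-\log\log(\Lambda|X_T|)-C$ days with $|X_t|+1>\Lambda^{-4}\sigma^{1/6}$.
\end{proposition}

Fix $T\le L$, and replace the announced signs by a fixed string. The true play agrees with the play for one such string. There are at most $L2^L\le\Lambda$ choices of $T$ and the string, so it suffices to prove the conclusion for each choice with failure probability $\Lambda^{-2}$. We will use repeatedly that $\log N\le2^L$ and that any quantity of size $2^{O(L^3\log L)}$ is less than $\Lambda$.

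The $t$-day \emph{history} of an agent is the vector $c=(c_0,c_1,\dots,c_t)$, where $c_0=1$ and $c_1,\dots,c_t$ are her choices. Let $n_c$ be the number of agents with history $c$, and put $X_0=N$. For $w=(w_0,\dots,w_t)$ we write
\[
w\cdot X=\sum_{k=0}^tw_kX_k=\sum_cn_c\,(w\cdot c).
\]
For $h\ge1$ let $\CC(h)$ be the set of $T$-day histories with $n_c\ge h$. At most $2^Lh$ agents have histories outside it. We regard each coordinate $c_k$ as a function on $\CC(h)$. A linear relation between these functions remains true when $h$ is increased.

Put $\kappa=(L+1)!$, and call an integer vector \emph{short} if its entries have modulus at most $\kappa$. If $c_t$ lies in the span of $c_0,\dots,c_u$ on $\CC(h)$, then Cramer's rule, applied to a basis chosen among these functions, gives
\begin{equation}
d\,c_t=w\cdot c\quad\text{on }\CC(h),
\label{cramer}
\end{equation}
with $w=(w_0,\dots,w_u)$ short and $d$ an integer in $[1,\kappa]$.

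Let $h_*=\sigma^{1/3}$. If $\sigma\ge\Lambda^9$, call day $t$ \emph{quiet} when $c_t$ lies in the span of $c_0,\dots,c_{t-1}$ on $\CC(h_*)$. If $\sigma<\Lambda^9$, no day is called quiet. A \emph{block} is an interval $(u,v]$, with $0\le u<v\le T$, that consists either of a single day or entirely of quiet days. The following lemma, proved in the Appendix, says that a combination of imbalances which involves a new division of large groups cannot be small.

\begin{lemma}\label{lem:block}
Outside an event of probability $\Lambda^{-2}$, for every block $(u,v]$ and every short $w=(w_0,\dots,w_v)$, the function $w\cdot c$ lies in the span of $c_0,\dots,c_u$ on $\CC\big(\Lambda^8(|w\cdot X|+1)^2\big)$.
\end{lemma}

\noindent\textit{Proof of Proposition~\ref{prop:square}.}
Assume the conclusion of the lemma. Put $K=\Lambda^{10}$, $h_0=|X_T|$ and $h_{i+1}=Kh_i^2$, so that
\begin{equation}
Kh_i=(K|X_T|)^{2^i}.
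\label{hi}
\end{equation}
Let $j_i\le T$ be the least $j\ge0$ such that $c_T$ lies in the span of $c_0,\dots,c_j$ on $\CC(h_i)$. If $j_i=0$, all but $2^Lh_i$ agents choose the same side on day $T$, and so $N\le|X_T|+2^{L+1}h_i\le Kh_i$. Hence $j_i\ge1$ whenever $Kh_i<N$.

Suppose that $v=j_i\ge1$. Take a relation $d\,c_T=w\cdot c$ on $\CC(h_i)$ as in Eq.~(\ref{cramer}), with $w=(w_0,\dots,w_v)$. Minimality gives $w_v\ne0$. Summing over the agents,
\[
|w\cdot X|+1\le\kappa|X_T|+(L+2)\kappa2^Lh_i+1\le\Lambda h_i .
\]
So for every block $(u,v]$, the lemma places $w\cdot c$, and with it $c_T$, in the span of $c_0,\dots,c_u$ on $\CC(h_{i+1})$. This has two consequences.
\begin{enumerate}
\item[(i)] If $(u,j_i]$ is a block, then $j_{i+1}\le u$. In particular $j_{i+1}<j_i$.
\item[(ii)] If $h_{i+1}\le h_*$, then day $j_i$ is quiet. Indeed $\sigma\ge K^3\ge\Lambda^9$ in this case, and we may take $u=v-1$ and use $w_v\ne0$.
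\end{enumerate}

Let $I$ be the number of $i\ge0$ with $Kh_i<N$, and let $I'$ be the number with $h_{i+2}\le h_*$. By (i), $j_0>j_1>\dots>j_{I-1}\ge1$ are $I$ distinct days. If $i<I'$, then $i+1<I$, and by (ii) both $j_i$ and $j_{i+1}$ are quiet. Some day strictly between them is not quiet, since otherwise $(j_{i+1}-1,j_i]$ would be a block, contradicting (i). This gives $I'$ further days, so $T\ge I+I'$. By Eq.~(\ref{hi}),
\[
I\ge\log\log N-\log\log(\Lambda|X_T|)-C,\qquad
I'\ge\log\log(2+\sigma)-\log\log(\Lambda|X_T|)-C,
\]
which proves Eq.~(\ref{square}). Finally, let $t$ be one of the $I'$ further days. Apply the lemma to the block $(t-1,t]$ and the function $c_t$. Since day $t$ is not quiet, we must have $\Lambda^8(|X_t|+1)^2>h_*$. This proves the last assertion.\hfill$\square$

\medskip
For Theorem~\ref{thm:swings}, take $L=\lceil(\log\log N)^2\rceil$ and $|X_T|=1$. Then $\Lambda=N^{o(1)}$ and $\log\log\Lambda=O(\log\log\log N)$, and the theorem follows from the last assertion of the proposition.

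\subsection{Adding the two delays}

The two delays add because the signs announced while the imbalance is large do not depend on the small fluctuation that must eventually be removed. Apply Proposition~\ref{prop:square} with $L=\lceil F\rceil$, and note that $\log\log(\Lambda s^2)=O(\log F)$. For a suitable constant $C_2$, with probability at least $1-1/\Lambda$,
\[
|X_t|>s^2\ge1\quad\text{for all }t\le T_1=\max\{0,\lfloor F-\log s-C_2\log F\rfloor\}.
\]
If $\log s\le4\log F$, this already proves Theorem~\ref{thm:main}(b).

Otherwise $s=\sigma/\sqrt N$. Sum Eq.~(\ref{floor}), with $D=1$, over $T_1<T\le T_1+\log s-4\log F$. These days satisfy $T\le F$, so the sum is at most
\[
\frac{2s}{F^4}\cdot\frac{C\sqrt F\,(F+1)}{s}=O(F^{-5/2}).
\]
Since $F\ge\log\log N$ tends to infinity, with probability $1-o(1)$ no day up to $T_1+\log s-4\log F$ has $\Delta=0$. This completes the proof of Theorem~\ref{thm:main}.

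\section{Summary and Discussions}\label{sec:4}

We have found the optimal time to reach full efficiency in the MG with independent Gaussian errors in the guesses. It is $F+O(\log F)$, and each term of $F$ in Eq.~(\ref{F}) has its own origin. The term $\log\log N$ comes from the randomness of the switching. It is present even at $\sigma=0$, so the time scale of Ref.~\cite{DSC} cannot be improved by any use of memory. The term $\log\log\sigma$ counts the days spent magnifying the imbalance. The term $\log s$ counts the public signs needed to remove what the guesses cannot resolve. It grows continuously from zero at $\sigma=\sqrt N$. For $\sigma\ge N$ the guesses are useless to leading order, and one is back at the logarithmic scale of the annealing schedule of Ref.~\cite{BGCNC}.

This answers, for the present model, the question of how well the agents must know the excess crowd. Bounded multiplicative errors with a known mean do not affect the leading order. Additive errors up to $\sqrt N$ cost at most a factor of two. Errors larger by any fixed power of $N$ force a time of order $\log N$, whatever the agents do.

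Some questions are outside these results. The strategy needs a common calendar, and the amplification relies on the independence of the errors of different agents. We have not shown that it is stable against cheaters, and its single random trader loses on every later day. The lower bounds apply to all common strategies, including symmetric equilibria and those which share the rewards evenly. Whether such strategies can attain the same time remains open.

\appendix
\section{Proof of Lemma~\ref{lem:block}}

Suppose that the conclusion fails for a block $(u,v]$ and a vector $w$, and put $H=\Lambda^8(|w\cdot X|+1)^2$. Restrict the histories in $\CC(H)$ to their first $v$ days. On this set choose a basis among $c_0,\dots,c_u$, say with $k\le L$ members. There are $k+1$ histories on which this basis and $w\cdot c$ form a nonsingular matrix. The cofactors of the row $w\cdot c$ form a short vector $z$, supported on at most $L+1$ histories of length $v$, such that
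\begin{equation}
\sum_cz_cc_t=0\quad(0\le t\le u),\qquad \sum_cz_c\,(w\cdot c)\ne0 .
\label{z}
\end{equation}
Moreover the event
\begin{equation}
\mathcal B=\big\{n_c\ge\Lambda^8(|w\cdot X|+1)^2\ \text{ whenever }z_c\ne0\big\}
\end{equation}
occurs. There are $2^{O(L^2\log L)}$ possible tuples $(u,v,w,z)$. Fix one which satisfies Eq.~(\ref{z}).

\emph{Step 1: a game without feedback inside the block.}
Consider a \emph{frozen} game, in which the guesses about days $u+1,\dots,v-1$ are centered at prescribed functions $\hat X_t$ of $X_0,\dots,X_u$. Call its law $\hat P$. For $v=u+1$ it is the original game.

An assignment of $v$-day histories to the agents determines the centers of all their guesses. The game produces this assignment exactly when each agent, fed with those centers, produces her own history. Hence
\[
\hat P(n)=N!\prod_c\frac{p_c^{\,n_c}}{n_c!},
\]
where the $p_c$ depend on the count vector $n=(n_c)$ only through $X_1,\dots,X_u$. By Eq.~(\ref{z}), they are constant along each line $n+\mathbb Zz$.

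Suppose that $\hat P(n)>0$ and that $n_c\ge H$ on the support of $z$. Put $\pi_k=\hat P(n+kz)$. For $1\le k\le\sqrt H/(2\|z\|_1)$ and $j_c=k|z_c|$,
\[
\frac{\pi_k\pi_{-k}}{\pi_0^2}=\prod_c\prod_{l=1}^{j_c}\frac{n_c-j_c+l}{n_c+l}\ge1-\sum_{c:\,z_c\neq0}\frac{j_c^2}{n_c}\ge\frac34 .
\]
Thus $\pi_k+\pi_{-k}\ge\pi_0$, and the conditional probability of $n$ given its line is at most $2\|z\|_1/\sqrt H$. Along a line, $w\cdot X$ takes each integer value at most once, and on $\mathcal B$ it has modulus at most $N$. Therefore
\begin{equation}
\hat P(\mathcal B)\le\sum_{|m|\le N}\frac{2\|z\|_1}{\Lambda^4(|m|+1)}\le2^{O(L\log L)}\Lambda^{-4}.
\label{frozen}
\end{equation}
This deals with blocks of one day.

\emph{Step 2: a quiet block has few possible outcomes.}
If all days of $(u,v]$ are quiet, then by induction each $c_t$ with $u<t\le v$ lies in the span of $c_0,\dots,c_u$ on $\CC(h_*)$. Equation~(\ref{cramer}) gives relations $d_tc_t=w^{(t)}\cdot c$, where each $w^{(t)}$ involves only the indices $0,\dots,u$. There are $2^{O(L^3\log L)}$ possible lists of such relations. Fix a list, and let $\mathcal A$ be the event that all but at most $2^Lh_*$ agents obey every relation in it. Use the frozen game with $\hat X_t=w^{(t)}\cdot X/d_t$. Write $\mathbf X=(X_t)_{u<t<v}$ and $\hat{\mathbf X}=(\hat X_t)_{u<t<v}$. Summing the relations over the agents shows that on $\mathcal A$ the Euclidean distance satisfies
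\begin{equation}
|\mathbf X-\hat{\mathbf X}|\le\Lambda h_* .
\label{close}
\end{equation}

Condition on all choices of the first $u$ days, which have the same law in the two games. A continuation to day $v$ that lies in $\mathcal A$ is specified by naming the exceptional agents and their choices. So there are at most $(N2^L+1)^{2^Lh_*}\le e^{\Lambda h_*}$ such continuations. Those whose conditional probability in the original game is below $e^{-2\Lambda h_*}$ have total probability at most $e^{-\Lambda}$. Fix any of the others.

\emph{Step 3: comparison of the two games.}
Let $q_i(\mathbf y)$ be the conditional probability that agent $i$ makes her prescribed choices when her guesses about days $u+1,\dots,v-1$ are centered at $\mathbf y$. Put $\ell_i=-\ln q_i$ and $\ell=\sum_i\ell_i$. By the factorization used in Step 1, the continuation has conditional probability $e^{-\ell(\mathbf X)}$ in the original game and $e^{-\ell(\hat{\mathbf X})}$ in the frozen one.

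The errors in these guesses are independent of the first $u$ days. So $q_i(\mathbf y)=\E f_i(\mathbf y+\sigma\boldsymbol\xi)$ for a standard normal vector $\boldsymbol\xi$ and a function $0\le f_i\le1$. In particular $q_i$ is smooth and positive. Its derivative in a unit direction is $\E[f_i\xi]/\sigma=-\E[(1-f_i)\xi]/\sigma$, where $\xi$ is the component of $\boldsymbol\xi$ in that direction. Since $\E(|\xi|-\theta)^+\le e^{-\theta^2/2}$, we have
\[
\sigma|\nabla q_i|\le\theta\min\{q_i,1-q_i\}+e^{-\theta^2/2}\qquad(\theta>0).
\]
Let $\lambda=\sqrt{2\ln N}\ge2$. If $q_i\ge1/2$, take $\theta=\lambda$ and use $1-q_i\le\ell_i$ to get $\sigma|\nabla\ell_i|\le2\lambda(\ell_i+1/N)$. If $q_i<1/2$, take $\theta=\sqrt{2\ell_i}$ to get $\sigma|\nabla\ell_i|\le\sqrt{2\ell_i}+1\le4\ell_i$. Summing over $i$,
\begin{equation}
|\nabla\ln(\ell+1)|\le\frac{2\lambda}{\sigma}.
\label{grad}
\end{equation}
We have $\ell(\mathbf X)\le2\Lambda h_*$, and $\sigma\ge\Lambda^9$ because quiet days exist. Equations~(\ref{close}) and (\ref{grad}) now give
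\[
\ell(\hat{\mathbf X})-\ell(\mathbf X)\le(2\Lambda h_*+1)\big(e^{2\lambda\Lambda h_*/\sigma}-1\big)\le\frac{12\lambda\Lambda^2h_*^2}{\sigma}\le\frac{\Lambda^3}{\sigma^{1/3}}\le1 .
\]
The continuation is thus at most $e$ times as likely in the original game as in the frozen one. Consequently
\begin{equation}
\Prob(\mathcal B\cap\mathcal A)\le e\,\hat P(\mathcal B)+e^{-\Lambda}.
\label{compare}
\end{equation}
Finally we sum Eqs.~(\ref{frozen}) and (\ref{compare}) over all tuples $(u,v,w,z)$ and all lists of relations. The lemma fails with probability at most $2^{O(L^3\log L)}(\Lambda^{-4}+e^{-\Lambda})\le\Lambda^{-2}$.\hfill$\square$

\end{document}
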